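\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Law}{\mathcal{L}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\title[Sharp Rates for Tamed SGHMC]{Sharp Convergence Rates for Tamed Stochastic Gradient Hamiltonian Monte Carlo without Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Wang and Zhang proved that tamed stochastic gradient Hamiltonian Monte Carlo (tSGHMC) converges at rate $1/4$ in Wasserstein-2 distance for strongly convex potentials with superlinear, possibly discontinuous stochastic gradients. Their bound requires $\widetilde{\mathcal O}(\varepsilon^{-5})$ iterations for precision $\varepsilon$. We replace strong convexity by dissipativity and a lower Hessian bound, and determine the exact rates. The unmodified algorithm attains rate $1$ and needs $\mathcal O(\varepsilon^{-2}\log(1/\varepsilon))$ iterations. A matching lower bound comes from the fact that its taming is tied to the friction. If the taming is tied to the step size instead, the error is of order one at every fixed friction, in Wasserstein-2 distance and in total variation, and $\widetilde{\mathcal O}(\varepsilon^{-1})$ iterations suffice. This order is also sharp. The main tool is an $L^2$ hypocoercivity estimate proved directly for the Euler chain.
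\end{abstract}

\maketitle

\section{Introduction}

Many problems in statistics and machine learning ask for a minimizer of
\[
u(\theta)=\E[U(\theta,X)],\qquad \theta\in\R^d,
\]
given only samples of $X$. For large $\beta$, the Gibbs measure $\pi_\beta\propto e^{-\beta u}$ puts most of its mass near the minimizers, so one may try to sample from it. Stochastic gradient Hamiltonian Monte Carlo (SGHMC) \cite{CFG} does this by discretizing the underdamped Langevin equation
\[
\dd Z_t=V_t\,\dd t,\qquad \dd V_t=-[\gamma V_t+h(Z_t)]\,\dd t+\sqrt{2\gamma\beta^{-1}}\,\dd W_t,\qquad h=\nabla u,
\]
with step size $\lambda$ and an unbiased estimate $H(\theta,X)$ in place of $h(\theta)$. The equation leaves $\Pi_\beta=\pi_\beta\otimes\mathcal N(0,\beta^{-1}I_d)$ invariant.

Euler schemes can diverge when $h$ grows superlinearly \cite{HJK}. For gradients of growth order $2r$, Wang and Zhang \cite{WZ} therefore introduced a tamed version, tSGHMC. For $m$-strongly convex $u$ their main theorem gives
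\begin{equation}\label{eq:WZ}
W_2(\Law(\theta_n),\pi_\beta)\le \dot C\Big(\sqrt\lambda\,\gamma+\lambda\gamma^{5/2}+\gamma^{-1}+\epsilon+e^{-m\lambda n/(2\gamma)}W_2(\Law(\theta_0,\nu_0),\Pi_\beta)\Big).
\end{equation}
Here $\dot C=\mathcal O(d^{3r+1/2})$, and $\epsilon$ is a Moreau--Yosida parameter, taken of order $\gamma^{-1}$. The choice $\gamma\asymp\lambda^{-1/4}$ yields the rate $\lambda^{1/4}$ and the complexity $\widetilde{\mathcal O}(\varepsilon^{-5})$.

\subsection{Contributions}

None of the results below assumes convexity.

Theorem~\ref{thm:1} concerns the algorithm of \cite{WZ} as it stands. It removes the terms $\sqrt\lambda\gamma$, $\lambda\gamma^{5/2}$ and $\epsilon$ from \eqref{eq:WZ}, under weaker assumptions, for a larger range of parameters, and with $d^{3r}$ in place of $d^{3r+1/2}$. The complexity becomes $\mathcal O(\varepsilon^{-2}\log(1/\varepsilon))$. Proposition~\ref{prop:lower} shows that no admissible tuning does better.

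The obstruction is that the taming bias $\gamma^{-1}$ vanishes only at large friction, where the dynamics is slow. Theorem~\ref{thm:2} replaces $\gamma^{-1}$ by $\lambda$ in the taming factor. For every fixed $\gamma>0$ the error is then $\mathcal O(\lambda)$ after $\widetilde{\mathcal O}(\lambda^{-1})$ steps. To our knowledge, this is the first order-one Wasserstein-2 bound at fixed friction for a kinetic sampler with superlinear stochastic gradients. It also appears to be new for nonconvex SGHMC with discontinuous stochastic gradients of linear growth.

\subsection*{Notations}
We write $[\theta]=1+|\theta|$, $\|Y\|_p=(\E|Y|^p)^{1/p}$, and $\Law(Y)$ for the law of $Y$. The Euclidean inner product is $x\cdot y$, and a point of phase space is $z=(\theta,\nu)$. The symbols $W_2$, $\TV$ and $\KL$ denote Wasserstein-2 distance, total variation distance and relative entropy. The notation $\widetilde{\mathcal O}$ hides logarithmic factors.

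\section{Assumptions and Main Results}\label{sec:main}

\subsection{Setting}

Fix $u\in C^2(\R^d)$, $r\ge1/2$ and $m,\beta>0$, and let $H$ be measurable. Let $(X_n)$ be independent copies of $X$, and let $(\xi_n)$ be independent standard Gaussian vectors. These two sequences and $z_0=(\theta_0,\nu_0)$ are mutually independent. For a taming parameter $a\in(0,1]$, define $z_n=(\theta_n,\nu_n)$ by
\begin{equation}\label{eq:alg}
\theta_{n+1}=\theta_n+\lambda\nu_n,\qquad
\nu_{n+1}=\nu_n-\lambda[\gamma\nu_n+H_a(\theta_n,X_{n+1})]+\sqrt{2\lambda\gamma\beta^{-1}}\,\xi_{n+1},
\end{equation}
where
\[
H_a(\theta,x)=m\theta+t_a(\theta)\big(H(\theta,x)-m\theta\big),\qquad t_a(\theta)=(1+a|\theta|^{4r})^{-1/2}.
\]
The algorithm of \cite{WZ} is the case $a=\gamma^{-1}$.

We also use a \emph{projected version}, in the spirit of \cite{BIK}. In it, each step of \eqref{eq:alg} is followed by Euclidean projection onto the ball $\{|z|\le\beta^{-1/2}R\}$, where
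\begin{equation}\label{eq:R}
R=\lambda^{-1/(200r)}.
\end{equation}

\subsection{Assumptions}

The exponent $p$ in the first assumption is specified in each theorem.

\begin{assumption}\label{as:1}
For all $\theta$, $\E[H(\theta,X)]=h(\theta)$ and $\|H(\theta,X)\|_p\le K[\theta]^{2r}$.
\end{assumption}

\begin{assumption}\label{as:2}
There are $\ell,L,b\ge0$ such that, for all $\theta$,
\[
-\ell I_d\preceq\nabla^2u(\theta)\preceq L[\theta]^{2r-1}I_d,\qquad \theta\cdot h(\theta)\ge\tfrac m2|\theta|^2-b .
\]
\end{assumption}

The next condition is continuity in average. It allows $H(\cdot,x)$ to jump, and only Theorem~\ref{thm:2} uses it.

\begin{assumption}\label{as:3}
For all $\theta,\theta'$, $\E|H(\theta,X)-H(\theta',X)|\le L(1+|\theta|+|\theta'|)^{2r-1}|\theta-\theta'|$.
\end{assumption}

Dissipativity and a lower Hessian bound imply a log-Sobolev inequality \cite{CGW}. Thus, under Assumption~\ref{as:2}, there is $\alpha>0$ such that
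\begin{equation}\label{eq:LSI}
\operatorname{Ent}_{\pi_\beta}(f^2)\le\frac2\alpha\int|\nabla f|^2\,\dd\pi_\beta\qquad\text{for all smooth }f.
\end{equation}

\begin{remark}\label{rem:compare}
Assumptions 1--3 of \cite{WZ} imply the three assumptions above, with $p=12r$, $\ell=0$, $b=u(0)$ and $\alpha=\beta m$; see \cite[Remarks 3 and 5]{WZ}. The parameter range in \cite{WZ} requires $\gamma\ge\max\{1,14m\}$ and $\lambda\le1/(4\gamma)$, so it is contained in that of Theorem~\ref{thm:1}.
\end{remark}

Throughout, $C,c,M$ denote positive constants that depend only on $r,m,b,\ell,K,L,\beta,\alpha$ and on the constant $K_0$ in the initial condition. In Theorem~\ref{thm:2} and its proof they may also depend on $\gamma$. They never depend on $\lambda$ or $n$. They depend on $d$ only through the listed quantities; note that $\alpha$ can deteriorate with $d$ and $\beta$ when $u$ is not convex.

\subsection{Main Results}

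\begin{theorem}\label{thm:1}
Let Assumptions~\ref{as:1} and \ref{as:2} hold with $p=12r$, and let $\|z_0\|_{12r}\le K_0\sqrt d$. Take $a=\gamma^{-1}$. Then, for all $\gamma\ge\max\{1,\sqrt{8m}\}$, $0<\lambda\le\gamma^{-1}$ and $n\ge0$,
\[
W_2(\Law(\theta_n),\pi_\beta)\le Me^{-c\lambda n/\gamma}\,W_2(\Law(\theta_0),\pi_\beta)+Cd^{3r}\gamma^{-1}.
\]
If $u$ is $m$-strongly convex, one can take $M=1$ and $c=m$.
\end{theorem}

\begin{remark}
With $\gamma=\lambda^{-1}$ the bias is $Cd^{3r}\lambda$, and precision $\varepsilon$ is reached in $\mathcal O(d^{6r}\varepsilon^{-2}\log(d/\varepsilon))$ iterations. The bound \eqref{eq:WZ} gives $\widetilde{\mathcal O}(d^{15r+5/2}\varepsilon^{-5})$.
\end{remark}

The second theorem keeps the friction fixed.

\begin{theorem}\label{thm:2}
Let Assumptions~\ref{as:1}--\ref{as:3} hold with $p=12$, and let $\|z_0\|_q\le K_0\sqrt{d+q}$ for all $q\ge2$. Fix any $\gamma>0$ and take $a=\lambda$. There are $C,c>0$, and $k_r>0$ depending only on $r$, with the following property. For $0<\lambda\le cd^{-k_r}$, put $n_\lambda=C\lambda^{-1}(d\log(1/\lambda))^{r+1/2}$. Then
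\begin{equation}\label{eq:thm2}
W_2(\Law(\theta_n),\pi_\beta)+\TV(\Law(\theta_n),\pi_\beta)\le Cd^{3r+1/2}\lambda
\end{equation}
holds
\begin{enumerate}
\item[(i)] for the algorithm \eqref{eq:alg}, whenever $n_\lambda\le n\le\lambda^{-3/2}$;
\item[(ii)] for its projected version, for all $n\ge n_\lambda$.
\end{enumerate}
\end{theorem}

\begin{remark}
The range in (i) is nonempty. Both versions therefore reach precision $\varepsilon$ with $\widetilde{\mathcal O}(d^{4r+1}\varepsilon^{-1})$ stochastic gradients, once $\varepsilon$ is below an inverse power of $d$. Deterministic and Gaussian initial conditions are allowed. The twelve moments follow from the assumptions of \cite{WZ} whenever those permit superlinear growth, since $2r$ is an integer there.

The exponents in \eqref{eq:R} and in the step size restriction are far from optimized; the proof gives $k_r=400r(2r+1)$. We do not know whether the upper limit on $n$ in (i) can be dropped without the projection.
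\end{remark}

Both rates are sharp for these recursions, already for Gaussian targets and exact gradients.

\begin{proposition}\label{prop:lower}
Let $d=\beta=m=1$, $z_0=0$ and $H(\theta,x)=h(\theta)$ in \eqref{eq:alg}.
\begin{enumerate}
\item[(i)] Let $u(\theta)=(\theta-1)^2/2$ and $a=\gamma^{-1}$. There is $c=c(r)>0$ such that, for all $\gamma\ge\sqrt8$, $0<\lambda\le\gamma^{-1}$ and $n\ge0$,
\[
W_2(\Law(\theta_n),\pi_1)\ge c\gamma^{-1}+\tfrac12e^{-8\lambda n/\gamma}.
\]
Hence precision $\varepsilon<1/2$ requires $n\ge(c^2/8)\,\varepsilon^{-2}\log(1/(2\varepsilon))$.
\item[(ii)] Let $u(\theta)=\theta^2/2$, $a=\lambda$ and $n=\lfloor\lambda^{-3/2}\rfloor$. For fixed $\gamma$, $W_2(\Law(\theta_n),\pi_1)=\lambda/(2\gamma)+\mathcal O(\lambda^2)$ as $\lambda\to0$.
\end{enumerate}
\end{proposition}

Theorem~\ref{thm:1} also improves the excess risk bound in \cite[Theorem 2]{WZ}.

\begin{corollary}\label{cor:risk}
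In the setting of Theorem~\ref{thm:1},
\[
\E[u(\theta_n)]-\min u\le Cd^{r}e^{-c\lambda n/\gamma}W_2(\Law(\theta_0),\pi_\beta)+Cd^{4r}\gamma^{-1}+\Big(\int u\,\dd\pi_\beta-\min u\Big).
\]
The last term is at most $d/\beta$ if $u$ is convex.
\end{corollary}

The theorems are proved in Section~\ref{sec:proofs}. Proposition~\ref{prop:lower} and Corollary~\ref{cor:risk} are proved in Appendix~\ref{app:A}.

\subsection{Related Works}

Consider first globally Lipschitz $h$. For nonconvex SGHMC, the Wasserstein-2 rate $1/4$ was obtained in \cite{AS}, and in \cite{LNZ} for discontinuous stochastic gradients. Schuh and Whalley \cite{SW} proved Wasserstein-1 bounds for several kinetic schemes with nonconvex potentials. Paulin and Whalley \cite{PW} proved first-order Wasserstein-2 bias for the stochastic gradient UBU scheme. They assume strong convexity, continuously differentiable stochastic gradients and large enough friction. Their key observation is that Gaussian smoothing makes centered gradient noise a second-order perturbation. The same effect underlies Proposition~\ref{prop:onestep} below.

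For superlinear $h$, tamed kinetic schemes with exact gradients and strongly convex potentials were studied in \cite{JLS,LM}. Lytras and Mertikopoulos \cite{LM} report the complexity $\widetilde{\mathcal O}(\varepsilon^{-1})$, and $\widetilde{\mathcal O}(\varepsilon^{-1/2})$ for tamed OBABO under additional regularity of the Hessian. Theorem~\ref{thm:2} reaches the first of these without exact gradients and without convexity. Uniform-in-time weak error bounds for explicit schemes appear in \cite{CCHT,Jin}. They concern smooth potentials, and the schemes use exact values of both $u$ and $h$.

In the overdamped setting, Zhou and Chen \cite{ZC} obtained first-order stationary Wasserstein-2 accuracy for a tamed stochastic gradient algorithm, when $h$ is $C^2$ with a radial leading term. Like them, we use contraction toward $\pi_\beta$ to pass from finite-time to long-time estimates in Theorem~\ref{thm:1}. Table~\ref{tab} compares the kinetic results.

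\begin{table}[ht]
\centering\small
\caption{Iterations needed by kinetic samplers for precision $\varepsilon$ in $W_2$, without a smoothness assumption on the Hessian.}\label{tab}
\begin{tabular}{lllll}
\toprule
Work & Gradient & Growth of $h$ & Potential & Complexity\\
\midrule
\cite{LNZ} & stochastic, may jump & linear & dissipative & $\widetilde{\mathcal O}(\varepsilon^{-4})$\\
\cite{PW} & stochastic, $C^1$ & linear & strongly convex & $\widetilde{\mathcal O}(\varepsilon^{-1})$\\
\cite{LM} & exact & polynomial & strongly convex & $\widetilde{\mathcal O}(\varepsilon^{-1})$\\
\cite{WZ} & stochastic, may jump & polynomial & strongly convex & $\widetilde{\mathcal O}(\varepsilon^{-5})$\\
Theorem~\ref{thm:1} & stochastic, measurable & polynomial & Assumption~\ref{as:2} & $\widetilde{\mathcal O}(\varepsilon^{-2})$\\
Theorem~\ref{thm:2} & stochastic, may jump & polynomial & Assumption~\ref{as:2} & $\widetilde{\mathcal O}(\varepsilon^{-1})$\\
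\bottomrule
\end{tabular}
\end{table}

\section{Applications}

\subsection{Newsvendor Problem}
The regularized newsvendor problem in \cite[Section 3.3]{WZ} satisfies the assumptions of that paper with $r=3/2$. By Remark~\ref{rem:compare}, both theorems apply to it. The experiments there use $\gamma=1$, for which the right-hand side of \eqref{eq:WZ} does not become small. With $a=\lambda$, Theorem~\ref{thm:2} gives an error $\mathcal O(\lambda)$ at this friction.

\subsection{A Nonconvex Example}
Let $X\sim\mathcal N(0,I_d)$ and
\[
U(\theta,x)=\tfrac14(|\theta|^2-1)^2+d^{-1/2}\sum_{i=1}^d|\theta_i-x_i|,\qquad
H(\theta,x)=(|\theta|^2-1)\theta+d^{-1/2}\big(\operatorname{sign}(\theta_i-x_i)\big)_{i\le d}.
\]
Then
\[
\nabla^2u(\theta)=(|\theta|^2-1)I_d+2\theta\theta^\top+\sqrt{2/(\pi d)}\,\operatorname{diag}(e^{-\theta_i^2/2}),
\]
which is negative definite at the origin. The discontinuous part of $H$ has norm at most $1$. The expected norm of its increment is at most $\sqrt{2/(\pi d)}\sum_i|\theta_i-\theta_i'|\le|\theta-\theta'|$. So Assumptions~\ref{as:1}--\ref{as:3} hold for every $p$, with $r=3/2$, $\ell=m=1$ and $b=2$. None of the earlier results in Table~\ref{tab} covers this example.

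\section{Proof of the Main Results}\label{sec:proofs}

\subsection{Proof Overview}

For Theorem~\ref{thm:1} we compare $\theta_n+\gamma^{-1}\nu_n$ with the \emph{overdamped} diffusion. This change of variable is classical in the study of the high friction limit; see, for example, \cite{Br,MR}. All errors in the comparison are of order $\gamma^{-1}$, and $u$ need not be regularized.

For Theorem~\ref{thm:2} we study the density of the chain with respect to $\Pi_\beta$. We clip very large gradients and, following an idea of \cite{MT}, discard trajectories that leave a large ball. One step then changes the constant density by $\mathcal O(\lambda^2)$, and it contracts mean-zero densities by a factor $1-c\lambda$ in a modified $L^2$ norm. Together these give a $\chi^2$-divergence of order $\lambda^2$.

The modified norm comes from the continuous-time method of H\'erau \cite{He} and Dolbeault, Mouhot and Schmeiser \cite{DMS}, with a corrector of the kind used in \cite{FLL}. The new step is to carry out that argument for the Euler chain with only two derivatives of $u$.

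\subsection{Functional Inequalities}

Let $(Q_t)$ be the semigroup of
\begin{equation}\label{eq:over}
\dd x_t=-h(x_t)\,\dd t+\sqrt{2\beta^{-1}}\,\dd W_t .
\end{equation}
We use the following known facts.

\begin{enumerate}
\item[(F1)] Inequality \eqref{eq:LSI} implies $\operatorname{Var}_{\pi_\beta}(f)\le\alpha^{-1}\int|\nabla f|^2\dd\pi_\beta$ and $\KL(\mu Q_t|\pi_\beta)\le e^{-2\alpha t/\beta}\KL(\mu|\pi_\beta)$ \cite{BaGL}. It also implies $W_2^2(\mu,\pi_\beta)\le2\alpha^{-1}\KL(\mu|\pi_\beta)$ \cite{OV}.
\item[(F2)] If $\nabla^2u\succeq-\ell I_d$, then $\KL(\mu Q_1|\pi_\beta)\le C(\ell,\beta)\,W_2^2(\mu,\pi_\beta)$ \cite[Section 4]{BoGL}.
\item[(F3)] Let $\beta=1$. The operator $\mathcal A=\Delta-h\cdot\nabla$ is essentially self-adjoint on $C_c^\infty\subset L^2(\pi_1)$ \cite{Wi}. On $C_c^\infty$, integration by parts gives
\[
\int(\mathcal A\phi)^2\,\dd\pi_1=\int\big(|\nabla^2\phi|_F^2+\nabla\phi\cdot\nabla^2u\,\nabla\phi\big)\dd\pi_1 .
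\]
By (F1), each mean-zero $\rho\in L^2(\pi_1)$ therefore equals $-\mathcal A\phi$ for a unique mean-zero $\phi$ in the domain of $\mathcal A$. This $\phi$ lies in $H^2_{\rm loc}$, and in $L^2(\pi_1)$,
\[
\|\nabla\phi\|\le\alpha^{-1/2}\|\rho\|,\qquad \big\||\nabla^2\phi|_F\big\|\le(1+\ell/\alpha)^{1/2}\|\rho\| .
\]
\item[(F4)] If $q\ge2$ and $\E[Y'|Y]=0$, then $\|Y+Y'\|_q^2\le\|Y\|_q^2+(q-1)\|Y'\|_q^2$; cf.\ \cite{Pi}. Indeed, $t\mapsto\|Y+tY'\|_q^2$ has zero derivative at $0$, and by H\"older's inequality its second derivative is at most $2(q-1)\|Y'\|_q^2$.
\end{enumerate}

The lemmas and propositions of this section are proved in Appendix~\ref{app:B}.

\begin{lemma}\label{lem:gibbs}
Let Assumption~\ref{as:2} hold.
\begin{enumerate}
\item[(i)] If $z\sim\Pi_\beta$, then $\|z\|_q\le C\sqrt{d+q}$ for $q\ge2$, and $\PP(|z|>t)\le e^{-ct^2}$ for $t\ge C\sqrt d$.
\item[(ii)] There are constants $M,T\ge1$ and $c_0>0$ such that $W_2(\mu Q_t,\pi_\beta)\le Me^{-c_0t}W_2(\mu,\pi_\beta)$ for all $\mu$ and $t\ge0$. For $t\ge T$ the factor $M$ can be omitted. If $u$ is $m$-strongly convex, one can take $M=T=1$ and $c_0=m$.
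\end{enumerate}
\end{lemma}

\subsection{Auxiliary Processes}\label{sec:aux}

Put $\delta=\lambda\gamma$, $\eta=\lambda/\gamma$ and $h_a(\theta)=\E[H_a(\theta,X)]$. By \eqref{eq:alg}, the process $y_n=\theta_n+\gamma^{-1}\nu_n$ satisfies
\begin{equation}\label{eq:y}
y_{n+1}=y_n-\eta H_a(\theta_n,X_{n+1})+\sqrt{2\eta\beta^{-1}}\,\xi_{n+1}.
\end{equation}
In the setting of Theorem~\ref{thm:1} we have $\delta\le1$, $\eta\le\gamma^{-2}$ and $m\gamma^{-2}\le1/8$.

The remaining objects serve Theorem~\ref{thm:2}. Replace $z$ by $\sqrt\beta z$, $u$ by $\beta u(\cdot/\sqrt\beta)$ and $H$ by $\sqrt\beta H(\cdot/\sqrt\beta,\cdot)$. This preserves $\lambda,\gamma,m$ and the form of the assumptions, and it reduces us to $\beta=1$ with $a$ a constant multiple of $\lambda$. We then write $\pi,\Pi$ for $\pi_1,\Pi_1$, and set
\[
D=\{|z|\le R\},\qquad R_0=R^{1/(2r+1)}.
\]
By the \emph{fixed friction setting} we mean the hypotheses of Theorem~\ref{thm:2} after this reduction, with $\lambda\le cd^{-400r(2r+1)}$ and $c$ sufficiently small. We may then use, for any of the finitely many constants $C$ that occur,
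\[
R^{50r}=\lambda^{-1/4},\qquad R^{1/2}\ge R_0\ge Cd\log(1/\lambda).
\]
In particular, terms of the form $e^{CR-cR^2}$ are at most $\lambda^{20}$.

Let $\hat H(\theta,x)$ be the projection of $H_a(\theta,x)$ onto the centered ball of radius $\tau=\lambda^{-1/2}/R$, and let $\hat h(\theta)=\E[\hat H(\theta,X)]$. The \emph{clipped chain} $(\hat z_n)$ is \eqref{eq:alg} with $\hat H$ in place of $H_a$, driven by the same variables. Its kernel is denoted by $P$. With $\omega=\sqrt{1-\delta}$ and $s=\sqrt\delta/\omega$, a step of $P$ consists of the two steps
\[
S:\ (\theta,\nu)\mapsto\big(\theta+\lambda\nu,\ \omega\nu-\lambda\omega^{-1}\hat H(\theta,X)+s\xi'\big),\qquad
O:\ (x,v)\mapsto(x,\ \omega v+\sqrt\delta\,\xi''),
\]
in this order, where $\xi',\xi''$ are independent standard Gaussian vectors.

From now on $\la\cdot,\cdot\ra$ and $\|\cdot\|$ refer to $L^2(\Pi)$. For $g\in L^2(\Pi)$, let $\bar g(\theta)$ be its Gaussian average in $\nu$, and let $g^\perp=g-\bar g$. The Ornstein--Uhlenbeck operator $O$ is self-adjoint and satisfies
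\begin{equation}\label{eq:OU}
\overline{Og}=\bar g,\qquad\|(Og)^\perp\|\le\omega\|g^\perp\|.
\end{equation}
Let $\mathcal Sg$ be the $\Pi$-density of the measure $(\one_Dg\,\Pi)S$. Then $\mathcal Tg=O\mathcal Sg$ is the $\Pi$-density of $(\one_Dg\,\Pi)P$, so that $\la\mathcal Tg,F\ra=\int_Dg\,PF\,\dd\Pi$.

\subsection{Preliminary Estimates}

\begin{lemma}\label{lem:tame}
Under Assumptions~\ref{as:1} and \ref{as:2}, for $a\in(0,1]$ and all $\theta$,
\begin{gather*}
\|H_a(\theta,X)\|_p\le C[\theta]^{2r},\qquad\|H_a(\theta,X)-m\theta\|_p\le Ca^{-1/2},\\
|h_a(\theta)-h(\theta)|\le Ca[\theta]^{6r},\qquad\theta\cdot h_a(\theta)\ge\tfrac m2|\theta|^2-b .
\end{gather*}
In the fixed friction setting we also have, for $|\theta|,|\theta'|\le4R$,
\begin{gather}
|\hat h(\theta)-h(\theta)|\le C\lambda[\theta]^{6r},\qquad\PP\big(\hat H(\theta,X)\ne H_a(\theta,X)\big)\le\lambda^{23/4},\label{eq:clip1}\\
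\E|\hat H(\theta,X)-\hat H(\theta',X)|\le C([\theta]+[\theta'])^{2r}|\theta-\theta'|.\label{eq:clip2}
\end{gather}
\end{lemma}

The next lemma extends the moment bounds of \cite{WZ} to the present assumptions.

\begin{lemma}\label{lem:moments}
In the setting of Theorem~\ref{thm:1}, $\sup_n\|z_n\|_{12r}\le C\sqrt d$.
\end{lemma}

At fixed friction, cruder information is enough.

\begin{lemma}\label{lem:return}
In the fixed friction setting, let the starting point $z_0$ be an arbitrary deterministic point.
\begin{enumerate}
\item[(i)] Both versions of the algorithm satisfy $\sup_n\|z_n\|_{12}\le C(|z_0|+\lambda^{-1/2})$.
\item[(ii)] If $z_0\in D$ and $N=\lfloor\lambda^{-3/2}/2\rfloor$, the projected version satisfies $\PP(|z_N|>R_0)\le2\lambda^4$.
\end{enumerate}
\end{lemma}

\subsection{Proof of the Main Theorems}

Theorem~\ref{thm:1} rests on a finite-time comparison with \eqref{eq:over}.

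\begin{proposition}\label{prop:strong}
In the setting of Theorem~\ref{thm:1}, for all $j,n\ge0$ with $n\eta\le T+1$,
\[
W_2\big(\Law(y_{j+n}),\Law(y_j)Q_{n\eta}\big)\le Cd^{3r}\gamma^{-1}.
\]
\end{proposition}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:1}}]
Let $e_j=W_2(\Law(y_j),\pi_\beta)$ and $N=\lceil T/\eta\rceil$, so that $T\le N\eta\le T+1$. Proposition~\ref{prop:strong} and Lemma~\ref{lem:gibbs}(ii) give
\[
e_{j+N}\le e^{-c_0N\eta}e_j+Cd^{3r}\gamma^{-1},\qquad e_{j+n}\le Me^{-c_0n\eta}e_j+Cd^{3r}\gamma^{-1}\quad(n<N).
\]
Iterate the first inequality and then apply the second once. This yields $e_n\le Me^{-c_0n\eta}e_0+Cd^{3r}\gamma^{-1}$ for every $n$. Finally, $\|y_n-\theta_n\|_2\le C\sqrt d/\gamma$ for all $n\ge0$ by Lemma~\ref{lem:moments}.
\end{proof}

For Theorem~\ref{thm:2} we need a consistency estimate and a stability estimate.

\begin{proposition}\label{prop:onestep}
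In the fixed friction setting, $w=\mathcal S1$ satisfies
\[
0\le w\le1+\lambda^{7/4},\qquad\|w-1\|\le Cd^{3r+1/2}\lambda^2 .
\]
\end{proposition}

\begin{proposition}\label{prop:hypo}
In the fixed friction setting, there is a norm $\mathsf N$ on the mean-zero functions in $L^2(\Pi)$ such that $\frac12\|g\|^2\le\mathsf N(g)^2\le2\|g\|^2$ and
\[
\mathsf N(\mathcal Tg)\le(1-c\lambda)\,\mathsf N(g)
\]
for every mean-zero $g$ that vanishes outside $D$.
\end{proposition}

They combine to give the result for deterministic starting points. Put
\[
\Lambda(z)=d\log(1/\lambda)+(\sqrt d+|z|)^{2r+1},
\]
and note that $\Lambda(z)\le CR$ when $|z|\le R_0$.

\begin{proposition}\label{prop:window}
In the fixed friction setting, there is a constant $C_1$ with the following property. For every deterministic starting point with $|z_0|\le R_0$, and for $C_1\Lambda(z_0)/\lambda\le n\le\lambda^{-3/2}$, both versions of the algorithm satisfy \eqref{eq:thm2}, with $C$ independent of $z_0$.
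\end{proposition}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:2}}]
Both $W_2^2(\cdot,\pi)$ and $\TV(\cdot,\pi)$ are convex, so we may condition on an earlier state.

First let $n_\lambda\le n\le\lambda^{-3/2}$, for either version. Markov's inequality with $q=4\log(1/\lambda)$ shows that $|z_0|\le C\sqrt{d\log(1/\lambda)}\le R_0$ outside an event $E$ of probability at most $\lambda^4$. Off $E$ we have $\Lambda(z_0)\le C(d\log(1/\lambda))^{r+1/2}$, so Proposition~\ref{prop:window} applies. By Lemma~\ref{lem:return}(i), the contribution of $E$ to $W_2^2$ is at most
\[
C\,\E\big[\one_E(|z_0|^2+\lambda^{-1})\big]\le C(d\lambda^2+\lambda^3).
\]
Its contribution to $\TV$ is at most $\lambda^4$. This proves (i), and (ii) for these $n$.

Now let $n>\lambda^{-3/2}$, consider the projected version, and take $N$ as in Lemma~\ref{lem:return}(ii). Then $z_{n-2N}\in D$, so $|z_{n-N}|\le R_0$ outside an event of probability at most $2\lambda^4$. Since $\lambda N\ge CR$, Proposition~\ref{prop:window} applies to the last $N$ steps. The exceptional event contributes at most $CR^2\lambda^4$ to $W_2^2$ and at most $2\lambda^4$ to $\TV$.
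\end{proof}

\appendix

\section{Proofs of Results in Section~\ref{sec:main}}\label{app:A}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:lower}}]
(i) Here $H_a(\theta,x)=\theta-t_a(\theta)$. Put $e_n=1-\E\theta_n$ and $\sigma_n=1-\E t_a(\theta_n)\ge0$. Then $W_2(\Law(\theta_n),\pi_1)\ge|e_n|$ and $e_0=e_1=1$. For a sequence $f$ and $\kappa\in[1,2]$, let
\[
(\mathcal D_\kappa f)_n=f_{n+2}-(2-\delta)f_{n+1}+(1-\delta+\kappa\lambda^2)f_n .
\]
Taking expectations in \eqref{eq:alg} gives $\mathcal D_1e=\lambda^2\sigma$.

The characteristic roots of $\mathcal D_\kappa$ are $x_\pm=1-\frac\lambda2\big(\gamma\mp\sqrt{\gamma^2-4\kappa}\big)$. They are real and nonnegative, and $x_+\ge1-4\eta\ge e^{-8\eta}$. We claim that
\begin{equation}\label{eq:comp}
\mathcal D_\kappa f\ge0\ \text{ and }\ f_0=f_1\ge0\qquad\Longrightarrow\qquad f_n\ge e^{-8\eta n}f_0 .
\end{equation}
Indeed, $g_n=f_{n+1}-x_+f_n$ satisfies $g_0\ge0$ and $g_{n+1}\ge x_-g_n$, so $g_n\ge0$ for all $n$. In particular, $e_n\ge0$.

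Suppose that $e_n\le1/2$. Then $\frac12\le\E\theta_n\le\frac14+\|\theta_n\|_2\,\PP(|\theta_n|\ge\frac14)^{1/2}$. By Lemma~\ref{lem:moments}, $\PP(|\theta_n|\ge\frac14)\ge c$, and hence $\sigma_n\ge c_1/\gamma$ for some $c_1=c_1(r)\in(0,1/2]$.

It follows that $\sigma_n\ge(c_1/\gamma)(1-2e_n)$ for every $n$. With $\kappa=1+2c_1/\gamma$ and $e_*=c_1/(\kappa\gamma)$, this says that $\mathcal D_\kappa(e-e_*)\ge0$. By \eqref{eq:comp},
\[
e_n\ge e_*+(1-e_*)e^{-8\eta n}\ge\frac{c_1}{2\gamma}+\frac12e^{-8\eta n}.
\]
Precision $\varepsilon$ thus forces $\eta\le\gamma^{-2}\le\varepsilon^2/c^2$ and $8\eta n\ge\log(1/(2\varepsilon))$, where $c=c_1/2$.

(ii) Now $H_a(\theta,x)=\theta$, so the chain is centered Gaussian. Its stationary covariance satisfies
\begin{gather*}
\Sigma_{\theta\nu}=-\tfrac\lambda2\Sigma_{\nu\nu},\qquad\Sigma_{\theta\theta}=\big(1-\tfrac\delta2+\tfrac{\lambda^2}2\big)\Sigma_{\nu\nu},\\
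\Sigma_{\nu\nu}=(1-\delta)^2\Sigma_{\nu\nu}-2\lambda(1-\delta)\Sigma_{\theta\nu}+\lambda^2\Sigma_{\theta\theta}+2\delta .
\end{gather*}
Hence
\[
\Sigma_{\theta\theta}=\frac{\gamma}{\gamma-\lambda}\cdot\frac{2-\delta+\lambda^2}{2-\delta+\lambda^2/2}=1+\frac\lambda\gamma+\mathcal O(\lambda^2).
\]
By the matrix bound in the proof of Lemma~\ref{lem:return}(i), $\operatorname{Var}\theta_n=\Sigma_{\theta\theta}+\mathcal O(e^{-c\lambda n})$. It remains to note that $W_2(\Law(\theta_n),\pi_1)=|\sqrt{\operatorname{Var}\theta_n}-1|$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:risk}}]
We have $|u(\theta)-u(\theta')|\le C([\theta]+[\theta'])^{2r}|\theta-\theta'|$. Apply this to an optimal coupling, and use the Cauchy--Schwarz inequality with Lemmas~\ref{lem:gibbs} and \ref{lem:moments}. This gives $\E u(\theta_n)-\int u\,\dd\pi_\beta\le Cd^rW_2(\Law(\theta_n),\pi_\beta)$, and Theorem~\ref{thm:1} applies. If $u$ is convex with minimizer $\theta^*$, then $u(\theta)-u(\theta^*)\le h(\theta)\cdot(\theta-\theta^*)$. Integration by parts shows that the right-hand side has mean $d/\beta$ under $\pi_\beta$.
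\end{proof}

\section{Proofs of Results in Section~\ref{sec:proofs}}\label{app:B}

\subsection{Proofs of the Lemmas}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:gibbs}}]
(i) For $\theta\sim\pi_\beta$, integration by parts gives $\beta\,\E[|\theta|^{2j}\theta\cdot h(\theta)]=(d+2j)\E|\theta|^{2j}$. By dissipativity, $\E|\theta|^{2j+2}\le C(d+j)\E|\theta|^{2j}$. The same holds for $\nu$, which proves the moment bound. The tail bound follows from Markov's inequality with $q=ct^2$.

(ii) Synchronous coupling gives $W_2(\mu Q_t,\pi_\beta)\le e^{\ell t}W_2(\mu,\pi_\beta)$, with $e^{-mt}$ in place of $e^{\ell t}$ in the strongly convex case. For $t\ge1$, (F1) and (F2) give $W_2(\mu Q_t,\pi_\beta)\le Ce^{-\alpha t/\beta}W_2(\mu,\pi_\beta)$. Take $c_0=\alpha/(2\beta)$ and $M,T$ large.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:tame}}]
The vector $H_a$ is a convex combination of $m\theta$ and $H$. Moreover $t_a(\theta)[\theta]^{2r}\le Ca^{-1/2}$ and $0\le1-t_a(\theta)\le a|\theta|^{4r}$. This gives the first four claims.

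For $|\theta|\le4R$ we have
\begin{gather*}
|\hat h(\theta)-h_a(\theta)|\le\tau^{-3}\E|H_a(\theta,X)|^4\le C\lambda^{3/2}R^{8r+3}\le\lambda,\\
\PP(|H_a(\theta,X)|>\tau)\le\tau^{-12}\E|H_a(\theta,X)|^{12}\le C\lambda^6R^{24r+12}\le\lambda^{23/4},
\end{gather*}
which proves \eqref{eq:clip1}. Finally, $t_a$ is $2r$-Lipschitz and the projection onto a ball is $1$-Lipschitz. So \eqref{eq:clip2} follows from Assumption~\ref{as:3}.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:moments}}]
Let $p=12r$ and $v_k=\nu_k/\gamma$, so that $\theta_k=y_k-v_k$. Fix $n$, and put $Y=\max_{k\le n}\|y_k\|_p$ and $V=\max_{k\le n}\|v_k\|_p$. Both are finite by Lemma~\ref{lem:tame}.

Unroll the recursion for $\nu_k$. Its Gaussian part has covariance at most $2\beta^{-1}I_d$, and $\lambda\sum_i(1-\delta)^i\le\gamma^{-1}$. By Lemma~\ref{lem:tame},
\[
\gamma V\le C\sqrt d+\gamma^{-1}\big(m(Y+V)+C\sqrt\gamma\big).
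\]
Since $m\gamma^{-2}\le1/8$ and $\gamma\ge1$, this yields
\begin{equation}\label{eq:V}
V\le C\sqrt d+Y/7,\qquad\gamma V\le C(\sqrt d+Y).
\end{equation}

Next, $|h_a(\theta)-m\theta|\le C\sqrt\gamma$. Therefore
\begin{gather*}
y_k\cdot h_a(\theta_k)\ge\tfrac m2|\theta_k|^2-b+m\,v_k\cdot\theta_k-C|\nu_k|=\tfrac m2\big(|y_k|^2-|v_k|^2\big)-b-C|\nu_k|,\\
|h_a(\theta_k)|^2\le4m^2\big(|y_k|^2+|v_k|^2\big)+C\gamma .
\end{gather*}
As $m\eta\le1/8$ and $\eta\gamma\le1$, it follows that
\[
|y_k-\eta h_a(\theta_k)|^2\le\big(1-\tfrac{m\eta}2\big)|y_k|^2+\tfrac32m\eta|v_k|^2+C\eta(1+|\nu_k|).
\]
The remaining part of the increment in \eqref{eq:y} is conditionally centered. Its squared $L^p$ norm is at most $C(\eta^2\gamma+\eta d)\le C\eta d$. By (F4) and Minkowski's inequality in $L^{p/2}$, for $k<n$,
\[
\|y_{k+1}\|_p^2\le\big(1-\tfrac{m\eta}2\big)\|y_k\|_p^2+\tfrac32m\eta V^2+C\eta(d+\gamma V).
\]
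Iterating and using \eqref{eq:V}, we get $Y^2\le3V^2+C(d+\gamma V)\le\frac6{49}Y^2+C(d+Y)$. Thus $Y\le C\sqrt d$, and \eqref{eq:V} completes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:return}}]
(i) The claim is clear for the projected version. Without projection,
\[
z_{n+1}=(I+\lambda\mathsf A)z_n+\big(0,\ -\lambda(H_a(\theta_n,X_{n+1})-m\theta_n)+\sqrt{2\delta}\,\xi_{n+1}\big),\qquad
\mathsf A=\begin{pmatrix}0&I_d\\-mI_d&-\gamma I_d\end{pmatrix}.
\]
The eigenvalues of $\mathsf A$ have negative real part, so $|(I+\lambda\mathsf A)^n|_{\rm op}\le Ce^{-c\lambda n}$ for small $\lambda$. After unrolling, the Gaussian part has covariance at most $CI$. By Lemma~\ref{lem:tame}, the other forcing term contributes at most $Ca^{-1/2}\le C\lambda^{-1/2}$ in $L^{12}$. Since $d\le\lambda^{-1}$, the claim follows.

(ii) By \eqref{eq:clip1}, replacing $H_a$ by $\hat H$ changes the first $N$ steps with probability at most $\lambda^4$. We make this replacement and use the standard Lyapunov function (cf.\ \cite{MSH})
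\[
\mathcal V(z)=u(\theta)-\min u+\tfrac14|\nu|^2+\tfrac14|\nu+\gamma\theta|^2 .
\]
It satisfies $\mathcal V\ge c|z|^2$ and $|\nabla_\nu\mathcal V|^2\le2\mathcal V$. Also $z\cdot\nabla\mathcal V(z)\ge c|z|^2-b>0$ outside $D$, so the projection does not increase $\mathcal V$.

The lower Hessian bound gives $u(\theta)\le u(0)+\theta\cdot h(\theta)+\frac\ell2|\theta|^2$. Minimizers satisfy $|\theta|^2\le2b/m$, so $u(0)-\min u\le C$. Together with dissipativity, this shows that
\[
\nabla\mathcal V(z)\cdot(\nu,-\gamma\nu-h(\theta))=-\tfrac\gamma2\big(|\nu|^2+\theta\cdot h(\theta)\big)\le-c\mathcal V(z)+C .
\]
For $z\in D$, let $z^\circ=(\theta+\lambda\nu,(1-\delta)\nu-\lambda\hat h(\theta))$. By Taylor's formula and \eqref{eq:clip1},
\[
\mathcal V(z^\circ)\le(1-c\lambda)\mathcal V(z)+C\lambda+C\lambda^2R^{6r+1}\le(1-c\lambda)\mathcal V(z)+C\lambda .
\]

Take $q=800r(2r+1)$. Before projection, the state following $z_k$ is $z_k^\circ+(0,\Xi)$. Here $\Xi$ is conditionally centered, and $\E[|\Xi|^{2q}\,|\,z_k]\le(C\lambda d)^q$ because $\lambda|\hat H|\le\sqrt\lambda$. The value of $\mathcal V$ at this point is $\mathcal V(z_k^\circ)+\nabla_\nu\mathcal V(z_k^\circ)\cdot\Xi+|\Xi|^2/2$. With $x=\|\mathcal V(z_k^\circ)\|_q$, (F4) gives
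\[
\|\mathcal V(z_{k+1})\|_q\le(x^2+C\lambda d\,x)^{1/2}+C\lambda d\le(1-c\lambda)\|\mathcal V(z_k)\|_q+C\lambda d .
\]
Since $\mathcal V(z_0)\le CR^{2r+1}$, we obtain $\|\mathcal V(z_N)\|_q\le Cd$. Hence $\PP(|z_N|>R_0)\le(Cd/R_0^2)^q\le R_0^{-q}=\lambda^4$.
\end{proof}

\subsection{Proofs of the Propositions}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:strong}}]
We use only the uniform bound of Lemma~\ref{lem:moments}, so we may take $j=0$. Realize $\sqrt\eta\,\xi_{k+1}$ as $W_{(k+1)\eta}-W_{k\eta}$. Let $x_t$ solve \eqref{eq:over} with $x_0=y_0$, and define $Y_0=y_0$ and
\[
\dd Y_t=-h_a(\theta_k)\,\dd t+\sqrt{2\beta^{-1}}\,\dd W_t,\qquad t\in[k\eta,(k+1)\eta].
\]
By \eqref{eq:y}, $Y_{k\eta}=y_k+\mathsf M_k$, where $\mathsf M_k=\eta\sum_{i<k}(H_a(\theta_i,X_{i+1})-h_a(\theta_i))$ is a martingale. For $k\eta\le T+1$, (F4) and Lemmas~\ref{lem:tame} and \ref{lem:moments} give
\[
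\|\mathsf M_k\|_4\le C\sqrt\eta\,d^r\le Cd^r/\gamma,\qquad\|\mathsf M_k\|_{12r}\le C\sqrt{\eta\gamma}\le C .
\]
For $t\in[k\eta,(k+1)\eta]$ we have
\[
Y_t-\theta_k=\gamma^{-1}\nu_k+\mathsf M_k-(t-k\eta)h_a(\theta_k)+\sqrt{2\beta^{-1}}\,(W_t-W_{k\eta}).
\]
So $\|Y_t-\theta_k\|_4\le Cd^r/\gamma$ and $\|Y_t\|_{12r}\le C\sqrt d$. By H\"older's inequality and Lemma~\ref{lem:tame},
\[
\|h(Y_t)-h_a(\theta_k)\|_2\le C\big\|([Y_t]+[\theta_k])^{2r-1}\big\|_4\|Y_t-\theta_k\|_4+C\gamma^{-1}\big\|[\theta_k]^{6r}\big\|_2\le Cd^{3r}/\gamma .
\]
The path $Y_t-x_t$ is absolutely continuous, and the lower Hessian bound gives
\[
\frac{\dd}{\dd t}|Y_t-x_t|^2\le(2\ell+1)|Y_t-x_t|^2+|h(Y_t)-h_a(\theta_k)|^2 .
\]
By Gr\"onwall's lemma, $\|Y_{n\eta}-x_{n\eta}\|_2\le Cd^{3r}/\gamma$. Adding $\|\mathsf M_n\|_2$ finishes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:onestep}}]
\emph{Step 1: a formula for $w$.} Let $\varphi_t$ be the density of $\mathcal N(0,t^2I_d)$. Fix $(x,v)$, and write $\theta=x-\lambda\nu$. By the definition of $S$,
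\[
w(x,v)=\frac1{\varphi_1(v)}\int\one_D(\theta,\nu)\,e^{u(x)-u(\theta)}\varphi_1(\nu)\,\E\varphi_s\big(v-\omega\nu+\lambda\omega^{-1}\hat H(\theta,X)\big)\,\dd\nu .
\]
Put $\sigma^2=\omega^2+s^2=1+\delta^2/(1-\delta)$ and $\nu_*=\omega v/\sigma^2$. Then $\varphi_1(\nu)\varphi_s(v-\omega\nu)=\varphi_\sigma(v)\varphi_{s/\sigma}(\nu-\nu_*)$. Let $\zeta$ be a standard Gaussian vector independent of $X$, and set
\begin{gather*}
\nu=\nu_*+\frac s\sigma\zeta,\qquad\xi=\frac{v-\omega\nu}s=\frac{s}{\sigma^2}v-\frac\omega\sigma\zeta,\\
B(\theta)=\frac{\lambda}{\sqrt\delta}\hat H(\theta,X),\qquad\mathcal E(B)=e^{-B\cdot\xi-|B|^2/2}.
\end{gather*}
We obtain
\begin{equation}\label{eq:w}
w(x,v)=\frac{\varphi_\sigma(v)}{\varphi_1(v)}\ \E\Big[\one_D(\theta,\nu)\,e^{u(x)-u(\theta)}\,\mathcal E(B(\theta))\Big].
\end{equation}
The clipping ensures $|B|\le1/(R\sqrt\gamma)\le1$. On $D$ we have $|u(x)-u(\theta)|\le C\lambda R^{2r+1}\le1/2$. We shall also use that $\E[e^{2|\zeta|}\one_{\{|\zeta|>t\}}]\le e^{-ct^2}$ for $t\ge C\sqrt d$.

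\emph{Step 2: distant points.} If $|x|>2R$, then $w(x,v)=0$. If $|v|>2R$, the indicator in \eqref{eq:w} forces $|\zeta|\ge|v|/(3s)$. Hence
\[
w(x,v)\le2\exp\big(C\lambda^2|v|^2+s|v|-c|v|^2/\lambda\big)\le1 .
\]
From now on let $|x|,|v|\le2R$, and put $\mathsf n=\sqrt d+|x|+|v|\le5R$.

\emph{Step 3: freezing the position.} Let $\theta_*=x-\lambda\nu_*$, which does not depend on $\zeta$, and let
\[
I=e^{\lambda h(x)\cdot\nu}\,\mathcal E(B(\theta_*)).
\]
On $\{|\zeta|\le R\}$ we have $|\nu|\le|v|+1$, $|\theta-x|\le1$ and $|\xi|\le1+|\zeta|$. On this event, $\mathcal E\le C$ and $|\nabla\mathcal E|\le C(1+|\zeta|)$ on the ball $\{|B|\le1/(R\sqrt\gamma)\}$. Moreover,
\[
\lambda|h(x)\cdot\nu|\le1,\qquad|u(x)-u(\theta)-\lambda h(x)\cdot\nu|\le C\lambda^2\mathsf n^{2r+1}.
\]
Since $|\theta-\theta_*|\le C\lambda^{3/2}|\zeta|$, the bound \eqref{eq:clip2} gives $\E[|B(\theta)-B(\theta_*)|\mid\zeta]\le C\lambda^2\mathsf n^{2r}|\zeta|$ there. Consequently,
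\begin{equation}\label{eq:freeze}
\E\Big[\one_{\{|\zeta|\le R\}}\big|e^{u(x)-u(\theta)}\mathcal E(B(\theta))-I\big|\Big]\le C\lambda^2\mathsf n^{2r+2}.
\end{equation}
Both $I$ and the integrand in \eqref{eq:w} are at most $Ce^{2|\zeta|}$. The event $\{|\zeta|>R\}$ therefore contributes at most $\lambda^2$ to the expectation of each.

\emph{Step 4: the frozen integral.} The exponent of $I$ is affine in $\zeta$. With $G=\hat H(\theta_*,X)$ and $h=h(x)$, Gaussian integration gives $\E[I\mid X]=e^J$, where
\[
J=\frac\lambda{\sigma^2}\Big(\omega h-\frac G\omega\Big)\cdot v+\frac{\lambda^2}{2\sigma^2}\Big(s^2|h|^2+2h\cdot G-\frac{|G|^2}{\omega^2}\Big).
\]
As $|G|\le\tau$, we have $|J|\le C\lambda(|h|+|G|)\mathsf n\le1$. Lemma~\ref{lem:tame} then gives $\E J^2\le C\lambda^2\mathsf n^{4r+2}$. By \eqref{eq:clip1}, $|\omega h(x)-\omega^{-1}\hat h(\theta_*)|\le C\lambda\mathsf n^{6r}$, so $|\E J|\le C\lambda^2\mathsf n^{6r+1}$. Since $r\ge1/2$,
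\[
|\E I-1|\le|\E J|+\E J^2\le C\lambda^2\mathsf n^{6r+1}.
\]

\emph{Step 5: conclusion.} We have $|\varphi_\sigma(v)/\varphi_1(v)-1|\le C\lambda^2\mathsf n^2$. Dropping $\one_D$ on $\{|\zeta|\le R\}$ and using \eqref{eq:freeze}, we get $w\le1+C\lambda^2\mathsf n^{6r+1}\le1+\lambda^{7/4}$. If $|(x,v)|\le R/2$, then $\one_D=1$ on $\{|\zeta|\le R\}$, and so $|w-1|\le C\lambda^2\mathsf n^{6r+1}$. Elsewhere $|w-1|\le1$. Lemma~\ref{lem:gibbs}(i) now gives the $L^2$ bound.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:hypo}}]
For mean-zero $g$, let $\phi_g$ solve $-\mathcal A\phi_g=\bar g$ as in (F3). For $0<\kappa\le\min\{1,\sqrt\alpha,\gamma/2\}$, to be fixed below, define
\[
\mathcal C(g)=\la g,\nu\cdot\nabla\phi_g\ra,\qquad\mathsf N(g)^2=\|g\|^2+\tfrac\delta2\|g^\perp\|^2+\kappa\,\mathcal C(g).
\]
For any vector field $\Psi(\theta)$ we have
\begin{equation}\label{eq:current}
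|\la g,\nu\cdot\Psi\ra|=|\la g^\perp,\nu\cdot\Psi\ra|\le\|g^\perp\|\,\|\Psi\| .
\end{equation}
Hence $|\mathcal C(g)|\le\|g\|^2/(2\sqrt\alpha)$. So $\mathsf N^2$ is a quadratic form with the stated bounds, and $\mathsf N$ is a norm.

Now let $g$ have mean zero and vanish outside $D$. Then $g'=\mathcal Tg$ also has mean zero. Write $\rho=\bar g$, $\rho'=\overline{g'}$ and $\phi=\phi_{g'}$.

\emph{Step 1: dissipation in the velocity.} The Cauchy--Schwarz inequality gives $(\mathcal Sg)^2\le w\,\mathcal S(g^2)$. So $\|\mathcal Sg\|^2\le(1+\lambda^{7/4})\|g\|^2$ by Proposition~\ref{prop:onestep}. With \eqref{eq:OU}, this yields
\begin{equation}\label{eq:micro}
\|g'\|^2+\delta\|(g')^\perp\|^2\le(1+\lambda^{7/4})\|g\|^2 .
\end{equation}
By (F3), the norms of $\rho'$, $\nabla\phi$ and $|\nabla^2\phi|_F$ are therefore at most $C\|g\|$.

\emph{Step 2: splitting the increment of $\mathcal C$.} With $\psi=\phi-\phi_g$,
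\begin{equation}\label{eq:split}
\mathcal C(g')-\mathcal C(g)=\la g,\Gamma\ra+\la g,\nu\cdot\nabla\psi\ra,\qquad\Gamma=P(\nu\cdot\nabla\phi)-\nu\cdot\nabla\phi .
\end{equation}
For a function $F$ and $t\in[0,\lambda]$, write $F_t(\theta,\nu)=F(\theta+t\nu,\nu)$. On $D'=\{|\theta|\le R,\ |\nu|\le2R\}$ we have $|u(\theta+t\nu)-u(\theta)|\le1$. A change of variables gives
\begin{equation}\label{eq:shift}
\|\one_{D'}F_t\|\le2\|F\| .
\end{equation}
For $F\in H^1_{\rm loc}$ we also have $F_t-F=\int_0^t\nu\cdot(\nabla_\theta F)_{t'}\,\dd t'$ almost everywhere. If $F$ depends only on $\theta$, then $PF=F_\lambda$. Hence
\[
\|\nabla\psi\|^2=\la\rho'-\rho,\psi\ra=\la g,\psi_\lambda-\psi\ra=\int_0^\lambda\la g,(\nu\cdot\nabla\psi)_t\ra\,\dd t\le2\lambda\|g\|\,\|\nabla\psi\| .
\]
By \eqref{eq:current}, the last term in \eqref{eq:split} is at most $2\lambda\|g^\perp\|\|g\|$.

\emph{Step 3: dissipation in the position.} The function $\nu\cdot\nabla\phi$ is linear in $\nu$. Both noises therefore average out, and $P(\nu\cdot\nabla\phi)=((1-\delta)\nu-\lambda\hat h)\cdot(\nabla\phi)_\lambda$. Using $\rho'=h\cdot\nabla\phi-\Delta\phi$, we can write
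\[
\Gamma=-\lambda\rho'_\lambda-\delta\,\nu\cdot\nabla\phi+\Gamma^{(1)}+\Gamma^{(2)},
\]
where
\begin{align*}
\Gamma^{(1)}&=\nu\cdot\big((\nabla\phi)_\lambda-\nabla\phi\big)-\lambda(\Delta\phi)_\lambda,\\
\Gamma^{(2)}&=\lambda\big(h(\theta+\lambda\nu)-\hat h(\theta)\big)\cdot(\nabla\phi)_\lambda-\delta\,\nu\cdot\big((\nabla\phi)_\lambda-\nabla\phi\big).
\end{align*}
The first term can be evaluated exactly:
\[
\la g,\rho'_\lambda\ra=\la g,P\rho'\ra=\la g',\rho'\ra=\|\rho'\|^2 .
\]
This identity is the reason for using $\phi_{g'}$ rather than $\phi_g$ in $\Gamma$. It requires no regularity of $\rho'$.

By \eqref{eq:current}, $|\la g,\delta\,\nu\cdot\nabla\phi\ra|\le C\lambda\|g^\perp\|\|g\|$. By \eqref{eq:clip1} and \eqref{eq:shift},
\[
\|\one_D\Gamma^{(2)}\|\le C\lambda^2R^{6r}\|g\|\le\lambda^{7/4}\|g\| .
\]
For the remaining term, write
\[
\Gamma^{(1)}=\int_0^\lambda\Big[(\nu\cdot\nabla^2\phi\,\nu-\Delta\phi)_t+(\rho'_\lambda-\rho'_t)+\big((h\cdot\nabla\phi)_t-(h\cdot\nabla\phi)_\lambda\big)\Big]\dd t .
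\]
We have $\|\nu\cdot\nabla^2\phi\,\nu-\Delta\phi\|^2=2\||\nabla^2\phi|_F\|^2$. On $D'$, the last difference in the integrand has norm at most $C\lambda R^{2r+1}\|g\|\le\|g\|$. Thus \eqref{eq:shift} gives $\|\one_{D'}\Gamma^{(1)}\|\le C\lambda\|g\|$.

Choose a smooth radial function $\chi(\nu)\in[0,1]$ with $|\nabla\chi|\le1$, equal to $1$ for $|\nu|\le R$ and to $0$ for $|\nu|\ge2R$. Then $g=\chi g^\perp+\chi\rho$, and both summands vanish outside $D'$. For the first, $|\la\chi g^\perp,\Gamma^{(1)}\ra|\le C\lambda\|g^\perp\|\|g\|$. For the second, note that $\chi(\nu)\nu$ has Gaussian mean zero. Gaussian integration by parts in $\nu$ then cancels the Laplacian and leaves
\[
|\la\chi\rho,\Gamma^{(1)}\ra|=\Big|\int\rho\,\nabla\chi\cdot(\nabla\phi)_\lambda\,\dd\Pi\Big|\le2\|\rho\|\,\|\nabla\chi\|\,\|\nabla\phi\|\le\lambda^2\|g\|^2 .
\]
Here we used that $\theta$ and $\nu$ are independent under $\Pi$, and that $\|\nabla\chi\|\le e^{-cR^2}$. Altogether,
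\begin{equation}\label{eq:macro}
\mathcal C(g')-\mathcal C(g)\le-\lambda\|\rho'\|^2+C\lambda\|g^\perp\|\|g\|+C\lambda^{7/4}\|g\|^2 .
\end{equation}

\emph{Step 4: conclusion.} By \eqref{eq:micro}, \eqref{eq:macro}, Young's inequality and $\kappa\lambda\le\delta/2$,
\begin{align*}
\mathsf N(g')^2-\mathsf N(g)^2
&\le-\tfrac\delta2\big(\|(g')^\perp\|^2+\|g^\perp\|^2\big)-\kappa\lambda\|\rho'\|^2+C\kappa\lambda\|g^\perp\|\|g\|+C\lambda^{7/4}\|g\|^2\\
&\le-\kappa\lambda\|g'\|^2+C(\kappa^2\lambda+\lambda^{7/4})\|g\|^2,
\end{align*}
with $C$ independent of $\kappa$. Therefore
\[
(1+\kappa\lambda/2)\,\mathsf N(g')^2\le\big(1+2C\kappa^2\lambda+2C\lambda^{7/4}\big)\mathsf N(g)^2 .
\]
Fix $\kappa$ so that $2C\kappa\le1/8$. The claim follows once $2C\lambda^{3/4}\le\kappa/8$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:window}}]
Let $\mu_n(A)=\PP(\hat z_n\in A,\ \hat z_k\in D\text{ for all }k<n)$, so that $\mu_{n+1}=(\one_D\mu_n)P$. Write $\Lambda=\Lambda(z_0)$.

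\emph{Step 1: a density after two steps.} The position $\hat\theta_1$ is deterministic, and $\hat\nu_1=(\hat\theta_2-\hat\theta_1)/\lambda$. So $\hat z_2$ has Lebesgue density
\[
\lambda^{-d}\,\E\big[\varphi_{\sqrt{2\delta}}(N_1)\,\varphi_{\sqrt{2\delta}}(N_2)\big],\qquad N_i=\hat\nu_i-(1-\delta)\hat\nu_{i-1}+\lambda\hat H(\hat\theta_{i-1},X_i),
\]
where the expectation is over $X_1,X_2$. Since $|\hat\nu_2|\le|\nu_0|+2+|N_1|+|N_2|$ and $\delta$ is small, this density is at most $\lambda^{-Cd}\exp\big(\frac32(|\nu_0|+2)^2-|\hat\nu_2|^2/2\big)$. If $\hat z_1\in D$, then $|\hat\theta_2|\le|\theta_0|+1$.

By Lemma~\ref{lem:gibbs}(i), the density of $\pi$ is at least $e^{-Cd}$ at some point of norm at most $C\sqrt d$. By the growth bound on $h$, it is at least $\exp(-C(\sqrt d+|\theta|)^{2r+1})$ at every $\theta$. Hence $\mu_2$ has a $\Pi$-density $f_2\le e^{C\Lambda}$. For $n\ge2$, the measure $\mu_n$ has $\Pi$-density $f_n=\mathcal T^{n-2}f_2$.

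\emph{Step 2: leaving $D$ is rare.} For $2\le n\le\lambda^{-3/2}$, Proposition~\ref{prop:onestep} gives
\[
f_n\le(1+\lambda^{7/4})^ne^{C\Lambda}\le2e^{CR}.
\]
As $\Pi(D^c)\le e^{-cR^2}$, we get $\|\one_{D^c}f_n\|+\|\one_{D^c}\|\le\lambda^{10}$. A Gaussian tail bound gives $\PP(\hat z_1\notin D)\le\lambda^{10}$ as well. So the event $E_n=\{\hat z_k\in D\text{ for all }k\le n\}$ has probability
\[
p_n=\int_Df_n\,\dd\Pi\ge1-\lambda^8 .
\]

\emph{Step 3: the $L^2$ recursion.} Put $c_n=p_n/\Pi(D)$ and $g_n=\one_D(f_n-c_n)$. Then $g_n$ has mean zero and vanishes outside $D$. By Step 2, $|c_n-1|\le\lambda^8$ and $\|g_n-(f_n-1)\|\le3\lambda^8$. Since $f_{n+1}=\mathcal Tg_n+c_nOw$, Proposition~\ref{prop:onestep} gives
\[
\|g_{n+1}-\mathcal Tg_n\|\le\|w-1\|+C\lambda^8\le Cd^{3r+1/2}\lambda^2
\]
as long as $n+1\le\lambda^{-3/2}$. By Proposition~\ref{prop:hypo}, $\mathsf N(g_{n+1})\le(1-c\lambda)\mathsf N(g_n)+Cd^{3r+1/2}\lambda^2$. Therefore
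\[
\|g_n\|\le Ce^{C\Lambda-c\lambda n}+Cd^{3r+1/2}\lambda .
\]
Because $\Lambda\ge\log(1/\lambda)$, the first term is at most $\lambda$ when $\lambda n\ge C_1\Lambda$ and $C_1$ is large.

Let $\bar\mu$ be the law of $\hat\theta_n$ given $E_n$. It is a marginal of $p_n^{-1}\one_Df_n\,\Pi$, so
\[
\chi^2(\bar\mu|\pi)\le\|p_n^{-1}\one_Df_n-1\|^2\le Cd^{6r+1}\lambda^2 .
\]
Using $\KL\le\chi^2$, (F1) and Pinsker's inequality, we obtain $W_2(\bar\mu,\pi)+\TV(\bar\mu,\pi)\le Cd^{3r+1/2}\lambda$.

\emph{Step 4: return to the algorithm.} Let $\bar\theta$ equal $\hat\theta_n$ on $E_n$, and an independent sample from $\bar\mu$ otherwise. Then $\bar\theta\sim\bar\mu$ and $|\bar\theta|\le R$. If $E_n$ occurs and no gradient is clipped in the first $n$ steps, then $\theta_n=\bar\theta$ for both versions of the algorithm. By \eqref{eq:clip1},
\[
\PP(\theta_n\ne\bar\theta)\le\lambda^8+n\lambda^{23/4}\le\lambda^4 .
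\]
H\"older's inequality and Lemma~\ref{lem:return}(i) give
\[
\E|\theta_n-\bar\theta|^2\le\big(\|\theta_n\|_{12}+R\big)^2\lambda^{10/3}\le C\lambda^{7/3}.
\]
The triangle inequality completes the proof.
\end{proof}

\end{document}
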